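# 11-Approximation for the Generalized, Multiple Depot Hamiltonian Path Problem from a Sequence Chosen Before the Depots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the destinations of the Generalized, Multiple Depot Hamiltonian Path Problem (GMDHPP) can be sequenced before the depots and the number of salesmen are known. For symmetric costs satisfying the triangle inequality, we construct one sequence of the destinations in polynomial time. For every set of depots and every bound on the number of salesmen, it can be cut into consecutive blocks, one per chosen salesman and traversed in either direction, at a total cost of at most 11 times the optimum. The same sequence admits a factor of 45 for every monotone symmetric norm of the route costs. No factor below 2 is possible in general, and a shortest tour can lose an unbounded factor.

**Keywords:** Hamiltonian path, multiple depots, approximation algorithm, route-first cluster-second, symmetric norms.

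## I. Introduction

Rathinam and Sengupta [1] studied the following problem, called GMDHPP. The input consists of $n$ destinations, $k$ depots with one salesman each, and a number $p$. The task is to

- select no more than $p$ of the salesmen,
- give them paths from their own depots that together visit every destination once, and
- make the total cost of these paths as small as possible.

They divide the task into a *partitioning* problem (who visits which destinations) and a *sequencing* problem (in what order), and solve the two in that order. The sequences then depend on the depots and on $p$, and are recomputed when these change.

This paper asks whether that dependence is necessary. *Can the destinations be sequenced once, with no knowledge of the depots or of $p$, so that partitioning reduces to cutting the sequence into consecutive blocks?*

Two natural candidates fail (Lemma VI.2). A shortest tour or Hamiltonian path can lose an unbounded factor with only six destinations. A sequence that keeps every single-linkage cluster together can lose a factor $\Omega(n)$. Nevertheless, for symmetric costs satisfying the triangle inequality, the answer is yes. We construct one sequence with the following properties.

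1. For all depots and all $p$, it can be cut in polynomial time to give an 11-approximation (Theorem III.1). If the depots lie at distinct destinations and all may be used, adding a depot splits one block and changes no other.
2. Any solution can be converted into one that follows the sequence, losing a factor of at most 45 in all monotone symmetric norms of the route costs (Theorem III.2).
3. For positive costs and any given depots and $p$, one can compute a single solution that follows the sequence and is within a constant factor of optimal for all these norms at once (Theorem III.2, using [10]).

We do not determine the best constant in the first statement. It lies between 2 and 11. In the second statement, symmetry of the norm cannot be dropped (Lemma VI.1).

### A. Review of earlier work

When the depots are known, doubling a minimum cost constrained forest gives a 2-approximation for GMDHPP (see [1]). The algorithm of [1] takes its partition from a Lagrangian dual and applies Hoogeveen's algorithm [2] to each part. The proof of its stated ratio of 3/2 uses the claim that the Lagrangian bound is the sum of the bounds of the parts. This claim fails already for two depots on a line (Lemma VI.3), and we do not use it. For closed tours, Xu and Rodrigues [3] obtained the ratio $2-1/(2p)$, and Zhao, Liu and Xiao [4] recently obtained $1+1/\sqrt2$ when $p=k$. All these algorithms use the depots to sequence the destinations.

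Cutting one long tour into routes is the classical route-first method [5], [6]. Its analyses charge the whole tour to the optimum. That is impossible here, since many depots can make the optimum arbitrarily smaller than any tour.

The universal TSP [7] also fixes a sequence in advance. There the unknown is the set of destinations, and a loss of $\Omega(\log n)$ is unavoidable [8]. Hwang, Jaillet and Zhou [9] fix the partition in advance for known depots. We know of no earlier constant bound on total cost for a sequence chosen independently of the depots.

Kaul, Luo, Mnich and Röglin [10] approximate tree covers in all monotone symmetric norms simultaneously, either with $p$ trees and no depots, or with one tree for every depot. Our third result extends this to a choice of $p$ out of $k$ depots, with all routes taken from a fixed sequence.

### B. Our approach

We group the destinations into a binary hierarchy of subtrees of their minimum spanning tree, called fragments, and keep every fragment consecutive. The proof has three parts.

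1. A fragment is merged only along its cheapest outgoing edge. Hence connecting its vertices to the outside costs at least its weight plus that edge (Proposition II.2).
2. Merged fragments have comparable sizes, where size is diameter plus the cost of the cheapest outgoing edge (Proposition IV.1). This lets us order every fragment with length proportional to its weight, however deep the hierarchy is (Proposition IV.2).
3. After a greedy cutting step, the cost of a block can be charged to disjoint fragments that have no salesman of their own (Proposition IV.3).

Several ingredients are borrowed. Fragments and the control of their diameters in rounds come from distributed spanning tree algorithms [11], [12]. Proposition II.2 is close to the notion of contractibility in [13], and our lower bound is the usual moat bound [14]. The assignment of salesmen in Section V follows the matching arguments of [15], [16].

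## II. Problem formulation

Let $U$ be a set of $n\ge2$ destinations with a rational metric $c$. An *instance* adds a set $D$ of $k$ depots, an integer $1\le p\le k$, and a symmetric, nonnegative, rational extension of $c$ to $D\cup U$ that satisfies the triangle inequality. A depot may lie *at* a destination, meaning at distance zero from it.

A *route* is a path that starts at a depot and then visits one or more destinations. A *solution* consists of at most $p$ routes from distinct depots whose destinations partition $U$. Its *cost vector* $L\in\mathbb R^k$ lists the route costs, with zero for unused salesmen. Let OPT be the least total cost of a solution.

A *sequence* $\sigma$ is a linear order of $U$. A *block* is a nonempty set of consecutive destinations, and a *link* is a consecutive pair. A *$\sigma$-solution* is a solution in which every route traverses one block, forwards or backwards.

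Fix a minimum spanning tree $T$ of $U$, and let $d\ge c$ denote distance in $T$. Rank the edges of $T$ by increasing cost, breaking ties once and for all. Let $I$ be the vertex set of a subtree. Write $w(I)$ for the total cost of its edges and $\delta(I)$ for its diameter under $d$. If $I\ne U$, its *exit edge* is the first-ranked edge of $T$ with exactly one end in $I$. Let $\varepsilon(I)$ be the cost of this edge, and put $\varepsilon(U)=\infty$. The *size* of $I$ is

$$s(I)=\delta(I)+\varepsilon(I).$$

In a partition of $U$ into subtrees, the *target* of a part $I$ is the part $J$ containing the other end of its exit edge. A *merge* replaces $I$ and its target $J$ by $I\cup J$. The exit edge of $I$ also leaves $J$, so $\varepsilon(I)\ge\varepsilon(J)$. Hence $\varepsilon(I\cup J)\ge\varepsilon(J)$, and

$$s(I\cup J)\ge s(J). \tag{1}$$

We start from singletons and merge until only $U$ remains. All sets that occur are called *fragments*, and $I,J$ are the *children* of $I\cup J$.

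We next define the lower bound. For $t>0$, a *$t$-cluster* is a component of the graph on $U$ formed by the edges of cost less than $t$. Since $T$ is a minimum spanning tree, using only edges of $T$ gives the same components. For $X\subsetneq U$, let $N_t(X)$ be the number of $t$-clusters contained in $X$, and put

$$f(X)=\int_0^\infty N_t(X)\,dt .$$

For pairwise disjoint subsets $X_1,\dots,X_m$ of $X$, the definition gives

$$f(X_1)+\dots+f(X_m)\le f(X). \tag{2}$$

**Proposition II.1:** Let $X\subsetneq U$, and let $E$ be a set of edges on $U$ that connects every vertex of $X$ to some vertex outside $X$. Then $f(X)\le c(E)$.

*Proof:* Fix $t$. Contract each $t$-cluster contained in $X$ to a node, and contract all remaining vertices to one further node. The set $E$ connects these $N_t(X)+1$ nodes, and any edge between different nodes costs at least $t$. So $E$ has at least $N_t(X)$ edges of cost at least $t$. Integrate over $t$. ∎

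**Proposition II.2:** Every fragment $I\neq U$ satisfies $f(I)\ge w(I)+\varepsilon(I)$.

*Proof:* Fix $t$, and delete from the subtree on $I$ its $m_t$ edges of cost at least $t$. Call one of the $m_t+1$ resulting components *open* if an edge of $T$ of cost less than $t$ joins it to $U\setminus I$. A component that is not open is a $t$-cluster. If $t\le\varepsilon(I)$, no component is open.

We claim that every fragment has at most one open component. This is clear for singletons. Suppose $I$ is merged with its target $J$ along its exit edge $e$.

- If $c(e)\ge t$, then $I$ has no open component. Any open component of $I\cup J$ is therefore an open component of $J$.
- If $c(e)<t$, the components of $I$ and $J$ containing the ends of $e$ are open. By induction they are the only open ones, and $e$ joins them into one component.

This proves the claim. Thus $N_t(I)\ge m_t$ for all $t$, and $N_t(I)\ge m_t+1$ for $t\le\varepsilon(I)$. Since $\int_0^\infty m_t\,dt=w(I)$, the result follows. ∎

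## III. Approximation algorithm for GMDHPP

The first algorithm, *sequence*, reads only the costs between destinations.

1. **Build the fragments.** Start with singletons, and let $\lambda$ be three times the least cost of an edge of $T$. While there is more than one part, perform the following round.
   - (a) While some part $I$ and its target $J$ satisfy $s(I\cup J)<\lambda$, merge them.
   - (b) Call a part *small* if its size is less than $\lambda$. Scan the small parts from the last-ranked exit edge to the first. *Mark* each one unless it is the target of a part already marked.
   - (c) In nondecreasing order of size, merge each marked part along its exit edge.
   - (d) Replace $\lambda$ by $3\lambda$.

2. **Order the fragments.** For a fragment $I$ and $u,v\in I$, define a list $\mathrm{order}(I,u,v)$ as follows.
   - (a) If $I$ is a singleton, return its vertex.
   - (b) If $d(u,v)<\frac45\delta(I)$, replace $u,v$ by two vertices of $I$ at distance $\delta(I)$.
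   - (c) Let $I',I''$ be the children of $I$, named so that $u\in I'$. Let $x'x''$ be the edge of $T$ joining them, with $x'\in I'$.
   - (d) If $v\in I''$, return $\mathrm{order}(I',u,x')$ followed by $\mathrm{order}(I'',x'',v)$. Otherwise return $\mathrm{order}(I',u,v)$ followed by $\mathrm{order}(I'',x'',x'')$.

3. Output $\sigma=\mathrm{order}(U,u,u)$ for an arbitrary $u\in U$.

Every fragment is a block of $\sigma$. The *link of* a nonsingleton fragment is the link with one vertex in each child. Every link arises in this way from exactly one fragment, namely the smallest one containing it.

The next procedure, *cut*, takes a rule that declares some subsets of $U$ *heavy*. We require that $U$ is heavy, that $\emptyset$ is not, and that supersets of heavy sets are heavy.

- Start with the single block $U$. Examine the nonsingleton fragments, each before its children. Split the current block at the link of the examined fragment if both resulting blocks are heavy.

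Once $D$ and $p$ are known, the algorithm *approx* produces the routes.

1. Find a minimum cost spanning forest $F$ of $D\cup U$ with one depot in each tree, at most one edge at each depot, and at most $p$ edges at depots in total. Let $R$ be the set of destinations adjacent to depots in $F$. Call them *roots*.
2. Run *cut*, declaring a set heavy if it meets $R$.
3. For each block, take the salesman whose depot is adjacent in $F$ to a root of the block. Send him through the block in the cheaper direction.

Our main result is the following.

**Theorem III.1:** Suppose the costs are symmetric and obey the triangle inequality. Algorithm *sequence* runs in polynomial time. For every $D$ and $p$, algorithm *approx* returns in polynomial time a $\sigma$-solution of total cost at most $11\,\mathrm{OPT}$.

If the depots lie at distinct destinations and $p=k$, the same bound holds with these destinations as the roots. With this choice, adding a depot at a further destination splits one block in two, and leaves all other blocks and their salesmen unchanged.

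The same sequence serves for other objectives. A norm on $\mathbb R^k$ is *monotone symmetric* if it is nondecreasing on nonnegative vectors and invariant under permutations of the coordinates. All $\ell_q$ norms are examples.

**Theorem III.2:** Under the same assumptions on the costs, the following hold for every $D$ and $p$. In each case one $\sigma$-solution, with cost vector $L$, is found in polynomial time and satisfies the bound for all monotone symmetric norms.

1. Given a solution $S$ with cost vector $L^S$, one obtains $\|L\|\le45\|L^S\|$.
2. Suppose $S$ is a solution except that it may have more than $p$ routes. Let $P$ be a partition of $U$ into at most $p$ paths without depots, with cost vector $L^P$ padded by zeros. Given $S$ and $P$, one obtains $\|L\|\le45\|L^S\|+44\|L^P\|$.
3. If all costs between distinct vertices are positive, one obtains from the instance alone $\|L\|\le\kappa\min_S\|L^S\|$. Here $S$ ranges over all solutions and $\kappa$ is an absolute constant.

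## IV. Proof of Theorem III.1

We first show that every merge is balanced.

**Proposition IV.1:** (Balance of the merges) Let $I,J$ be the children of a fragment, joined by the edge $e=xy$ with $x\in I$ and $y\in J$. Put $r_I=\max_{v\in I}d(x,v)$ and $r_J=\max_{v\in J}d(y,v)$. Then

$$r_I\le4s(J),\qquad r_J\le4s(I), \tag{3}$$

$$r_I+c(e)+r_J\le5\min\{s(I),s(J)\}. \tag{4}$$

*Proof:* We also prove that at the start of each round every part $I$ satisfies

$$\delta(I)\le\lambda\le3s(I). \tag{5}$$

This holds initially. By (1), it is preserved by the merges in step 1(a). For such a merge,

$$r_I+c(e)+r_J\le\delta(I\cup J)<\lambda\le3\min\{s(I),s(J)\},$$

which gives (3) and (4).

Next, the target of a marked part is never marked. Suppose that $I$ and its target $K$ were both marked. Then $K$ was scanned before $I$, so the exit edge of $K$ is ranked no earlier than that of $I$. But the exit edge of $I$ leaves $K$, so the two exit edges coincide. Thus $I$ is the target of $K$ and would not have been marked.

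Step 1(c) therefore attaches marked parts directly to unmarked ones. Fix an unmarked part $K$, and let $I_1,\dots,I_m$ be the marked parts with target $K$, in the order in which they are merged. Consider the merge of $I=I_i$ with $J=K\cup I_1\cup\dots\cup I_{i-1}$.

Here $y\in K$. For $l<i$, every vertex of $I_l$ is within distance $s(I_l)\le s(I)$ of $K$. By (5),

$$r_J\le\delta(K)+s(I)\le4s(I),\qquad r_I+c(e)\le s(I).$$

By (1) and (5), we also have

$$r_I+c(e)\le s(I)<\lambda\le3s(J),\qquad r_J\le\delta(J)\le s(J).$$

These inequalities give (3) and (4).

The final part $K\cup I_1\cup\dots\cup I_m$ has diameter at most $\delta(K)+2\lambda\le3\lambda$. Its size is at least $\lambda$, as the following two cases show.

- If $m=0$, then $K$ is neither marked nor the target of a marked part, so it is not small.
- If $m\ge1$, then $s(K\cup I_1)\ge\lambda$ because step 1(a) had ended. By (1), later merges do not decrease the size.

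Hence (5) holds in the next round. ∎

Every part other than $U$ has size at most $w(U)$. By (5), no round starts with $\lambda>3w(U)$, so the number of rounds is polynomial in the input length. Step 2 makes one call per fragment. Thus *sequence* runs in polynomial time.

For a block $B$, let $\mathrm{len}(B)$ be the sum of the $d$-lengths of its links.

**Proposition IV.2:** (Bound on the length of a fragment) Every fragment $I$ satisfies

$$\mathrm{len}(I)\le11w(I)-8\delta(I).$$

*Proof:* Let $W(I,u,v)$ be the $d$-length of the walk that starts at $u$, follows $\mathrm{order}(I,u,v)$, and ends at $v$. We prove by induction the stronger bound

$$W(I,u,v)\le11w(I)-\max\{10\,d(u,v),\;8\,\delta(I)\}. \tag{6}$$

This is trivial for singletons. Otherwise write $e=x'x''$, so that $w(I)=w(I')+w(I'')+c(e)$.

Assume first that $d(u,v)\ge\frac45\delta(I)$. Then step 2(b) makes no replacement, and the maximum in (6) is $10\,d(u,v)$.

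- Let $v\in I''$. Then $d(u,v)=d(u,x')+c(e)+d(x'',v)$, so
$$\begin{aligned}W(I,u,v)&\le 11w(I')-10d(u,x')+c(e)+11w(I'')-10d(x'',v)\\&=11w(I)-10d(u,v).\end{aligned}$$

- Let $v\in I'$. Take the walk for $I'$ from $u$ to $v$, go to $x''$, take the closed walk for $I''$, and return to $v$. The required walk is a shortcut of this one. By (3),
$$d(v,x'')\le4s(I'')+c(e)\le4\delta(I'')+5c(e).$$
Therefore
$$\begin{aligned}W(I,u,v)&\le\big[11w(I')-10d(u,v)\big]+\big[11w(I'')-8\delta(I'')\big]+8\delta(I'')+10c(e)\\&\le11w(I)-10d(u,v).\end{aligned}$$

Now assume $d(u,v)<\frac45\delta(I)$, so that the maximum in (6) is $8\delta(I)$. The preceding argument applies to the replacement pair and gives a walk of length at most $11w(I)-10\delta(I)$. Moving its two ends to $u$ and $v$ adds at most $2\delta(I)$. This proves (6). ∎

### A. Bound on the cost of a block

**Proposition IV.3:** (Bound on the cost of a block) Every block $B$ returned by *cut* is heavy. It contains disjoint sets $X_B,Y_B$, neither of them heavy, with the following property. From any $v\in B$, one can go to an end of $B$ and then traverse $B$ at a total cost of at most

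$$11\big(f(X_B)+f(Y_B)\big).$$

*Proof:* Blocks remain heavy throughout the procedure. If $B$ is a singleton, take $X_B=Y_B=\emptyset$.

Otherwise let $g$ be a link of $B$, and let $I$ be the fragment whose link is $g$. When $I$ was examined, none of its links had been cut, so the current block contained $I$. Since $g$ was not cut, one of the two sides of $g$ in that block was not heavy. Choose such a side, and let $J(g)$ be the child of $I$ that lies in it.

No later cut falls inside the chosen side, because it would create a block that is not heavy. Hence $J(g)$ lies in a prefix or a suffix of $B$ that is not heavy.

Let $\mathcal J$ consist of the inclusion-maximal sets among the $J(g)$. They are fragments, so they are pairwise disjoint. Let $X_B$ be the union of the members of $\mathcal J$ contained in the longest prefix of $B$ that is not heavy. Let $Y_B$ be the union of the other members, all of which lie in the longest suffix that is not heavy. Neither $X_B$ nor $Y_B$ is heavy. By Proposition II.2 and (2),

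$$\sum_{J\in\mathcal J}\big(w(J)+\varepsilon(J)\big)\le f(X_B)+f(Y_B). \tag{7}$$

For $J=J(g)\in\mathcal J$, let $J^+$ be the block obtained by adding to $J$ the other vertex of $g$. We claim that the blocks $J^+$ partition the links of $B$.

To see that they cover the links, take any link $g$ of $B$. If $J(g)$ is maximal, then $g$ is the added link of $J(g)^+$. Otherwise some member of $\mathcal J$ contains the parent of $J(g)$, and hence contains $g$.

No link is counted twice. A link inside one member has no vertex in any other member, while every link of $J^+$ has a vertex in $J$. The added links are distinct because $g$ determines $J(g)$. This proves the claim.

By (4), the added vertex of $J^+$ is within distance $5s(J)$ of every vertex of $J$. With Proposition IV.2, this gives

$$\mathrm{len}(B)\le\sum_{J\in\mathcal J}\big(11w(J)-8\delta(J)+5s(J)\big). \tag{8}$$

The two ends of $J^+$ are at distance at most $5s(J)$. The distances from any vertex of $J^+$ to these two ends sum to at most $5s(J)+\delta(J)$. The blocks $J^+$ form a chain from the first vertex $a$ of $B$ to its last vertex $b$. So for every $v\in B$,

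$$d(v,a)+d(v,b)\le\sum_{J\in\mathcal J}\big(5s(J)+\delta(J)\big). \tag{9}$$

Go from $v$ to the nearer end and traverse $B$. Since $c\le d$, the cost is at most the right side of (8) plus half the right side of (9). Using $s=\delta+\varepsilon$, this equals

$$\sum_{J\in\mathcal J}\Big(11w(J)+\tfrac{15}{2}\varepsilon(J)\Big).$$

Now apply (7). ∎

### B. Bound on the total cost

Contract all depots to one vertex. The forests allowed in step 1 of *approx* become the spanning trees that are independent in a laminar matroid. This matroid permits one edge for each depot and $p$ depot edges in total. Weighted matroid intersection therefore finds $F$ in polynomial time [17, Chapter 41]. Every solution is such a forest, so $c(F)\le\mathrm{OPT}$.

Distinct roots are adjacent to distinct depots, $|R|\le p$, and every block contains a root. Hence *approx* returns a $\sigma$-solution.

Let $F_D$ be the set of edges of $F$ at depots. A salesman can follow his edge of $F_D$ and then the walk of Proposition IV.3, and shortcutting this gives a traversal of his block. All the sets $X_B,Y_B$ are disjoint and avoid $R$. By (2), the total cost is at most

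$$c(F_D)+11f(U\setminus R). \tag{10}$$

The edges of $F\setminus F_D$ connect every destination to $R$. By Proposition II.1, the quantity (10) is at most $11c(F)\le11\,\mathrm{OPT}$.

Now suppose that the depots lie at distinct destinations and $p=k$, and take these destinations as $R$. Then (10) holds with first term zero. After each depot is identified with its destination, an optimal solution connects every destination to $R$. So $f(U\setminus R)\le\mathrm{OPT}$.

Finally, *cut* splits at the link of every fragment whose two children both meet $R$. There are exactly $|R|-1$ such fragments, and there are at most $|R|$ blocks. Hence these are all the cuts, and each block has exactly one root. Adding a vertex to $R$ keeps every cut and creates one more. This completes the proof of Theorem III.1. ∎

*Remark:* The right sides of (8) and (9) sum to $\sum_J(11w(J)+3\delta(J)+10\varepsilon(J))$, and $\delta\le w$. The same proof therefore gives the ratio 14 if blocks must be traversed forwards, or if the salesmen must return to their depots.

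## V. Proof of Theorem III.2

For a nonnegative vector $x$, let $\mathrm{top}_j(x)$ be the sum of its $j$ largest entries, padding with zeros if necessary. We use the Ky Fan dominance principle [18]: if $x,y\ge0$ and $\mathrm{top}_j(x)\le\mathrm{top}_j(y)$ for all $j$, then $\|x\|\le\|y\|$ for every monotone symmetric norm.

Let $P$ be a partition of $U$ into paths $P_i$ of costs $\ell_i$. We spread one unit of *mass* over each path. If $P_i$ is a single vertex $v$, put $\mu_P(v)=1$. Otherwise, for $v\in P_i$, let $\mu_P(v)$ be the total cost of the edges of $P_i$ at $v$, divided by $2\ell_i$. The mass of a set is the sum of the masses of its vertices.

**Proposition V.1:** (Bound for sets of small mass) Let $X_1,\dots,X_m$ be disjoint sets, each of mass less than 1, where $m\le2j$. Then

$$\sum_{l=1}^m f(X_l)\le4\,\mathrm{top}_j(\ell).$$

*Proof:* A set $X$ of mass less than 1 contains no entire path. The path edges incident with $X$ therefore connect every vertex of $X$ to a vertex outside $X$. By Proposition II.1,

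$$f(X)\le\sum_i2\ell_i\,\mu_P(X\cap P_i).$$

Put $a_i=\sum_l\mu_P(X_l\cap P_i)$. Then $0\le a_i\le1$ and $\sum_ia_i\le2j$. Hence

$$\sum_lf(X_l)\le2\sum_ia_i\ell_i\le2\,\mathrm{top}_{2j}(\ell)\le4\,\mathrm{top}_j(\ell).\qquad∎$$

*Proof of part 2:* Deleting the depots from the routes of $S$ gives a partition of $U$ into paths of no greater cost. Let $\mu_S$ be its mass function. Run *cut*, declaring $X$ heavy if

$$\mu_S(X)\ge1\quad\text{and}\quad\mu_P(X)\ge1 .$$

Since $\mu_P(U)\le p$, there are at most $p$ blocks. Any $j$ blocks have total $\mu_S$-mass at least $j$, so they meet at least $j$ routes of $S$. By Hall's theorem, the blocks $B$ can be matched to distinct salesmen $i(B)$ whose routes in $S$ meet them.

Salesman $i(B)$ can reach a vertex of $B$ at cost at most $L^S_{i(B)}$. By Proposition IV.3, he can serve $B$ at cost at most

$$L^S_{i(B)}+11\big(f(X_B)+f(Y_B)\big).$$

Sum this over any collection of at most $j$ blocks. The first terms contribute at most $\mathrm{top}_j(L^S)$. There are at most $2j$ sets $X_B,Y_B$. They are disjoint, and each has mass less than 1 under $\mu_S$ or under $\mu_P$. Applying Proposition V.1 to each of these two groups gives

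$$\mathrm{top}_j(L)\le45\,\mathrm{top}_j(L^S)+44\,\mathrm{top}_j(L^P). \tag{11}$$

Sort $L^S$ and $L^P$ in decreasing order. The right side of (11) is then $\mathrm{top}_j(45L^S+44L^P)$. The dominance principle and the triangle inequality for the norm finish the proof. ∎

*Proof of part 1:* Take $P$ to be $S$ with its depots deleted. Then $\mu_P=\mu_S$, so all the sets $X_B,Y_B$ belong to the first group, and the last term of (11) disappears. ∎

*Proof of part 3:* Kaul, Luo, Mnich and Röglin [10, Theorems 1 and 2] give polynomial-time algorithms for two problems on a finite metric space:

- covering it by a prescribed number of trees, and
- covering it by one tree for each of a given set of depots, each tree containing its depot.

The trees need not be disjoint. In each case the vector of tree costs is within an absolute constant $\gamma$ of the best such cover, in all monotone symmetric norms simultaneously.

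Apply the first algorithm to $U$ with $p$ trees, and the second to $D\cup U$ with depots $D$. Double the trees and shortcut to obtain $P$ and $S$ as in part 2.

Fix a norm, and let $L^*$ be the cost vector of a solution that is optimal for it. This solution, together with the unused depots, is a cover of the second kind. Deleting the depots, and adding one-vertex trees if necessary, gives a cover of the first kind. Hence $\|L^S\|$ and $\|L^P\|$ are both at most $2\gamma\|L^*\|$. Part 2 gives the result with $\kappa=178\gamma$. ∎

## VI. Appendix

In Lemmas VI.1 and VI.2 the depots lie at destinations and $p=k$. Moving the depots a small distance away makes all costs positive and gives the same ratios in the limit.

**Lemma VI.1:** (Limits for every sequence)

1. There is a metric on four destinations for which every sequence has ratio at least 2 on some instance.
2. If route costs are multiplied by weights that depend on the salesman, there is a metric on $n\ge3$ destinations for which every sequence has ratio at least $n-1$ on some instance.

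*Proof:* For part 1, take a star with center $z$, three leaves and unit edges. Given $\sigma$, choose a leaf $v$ that is not next to $z$ in $\sigma$. Place depots at the other three destinations, so that $\mathrm{OPT}=1$.

In a solution of cost less than 2, the only move of positive cost is from $z$ to $v$. The salesman at $z$ must then serve exactly $\{z,v\}$, which is not a block.

For part 2, let all distances be 1, and let $\sigma=(v_1,\dots,v_n)$. Place depots at $v_1,\dots,v_{n-1}$. Give the first salesman weight 1 and the others weight $n$. The optimum is 1.

If any other salesman moves, the weighted cost is at least $n$. Otherwise the first salesman serves both $v_1$ and $v_n$. In a $\sigma$-solution his block is then $U$, which costs at least $n-1$. ∎

**Lemma VI.2:** (Failure of the natural sequences)

1. For every $h>0$ there is an instance with six destinations on which every shortest Hamiltonian path of $U$, and every shortest tour opened at any point, has ratio at least $h/4$.
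2. There are instances on which every sequence having all $t$-clusters as blocks has ratio $\Omega(n)$.

*Proof:* For part 1, take a tree with three legs meeting at a point that is not a destination. On leg $i$, place $a_i$ at distance 1 and $b_i$ at distance $1+h$ from the center.

The cost of a path or tour is $h$ times the sum of the degrees of the $b_i$, plus twice the number of moves between legs. For tours the first term is constant. For paths, the order $b_1a_1a_2b_2a_3b_3$ minimizes both terms. So every shortest path or tour has $a_i$ next to $b_i$ for each $i$, and $\{a_1,a_2,a_3\}$ is not a block.

Place depots at $a_1,b_1,b_2,b_3$. Then $\mathrm{OPT}\le4$. In any solution of cost less than $h$, the salesman at $a_1$ serves exactly $\{a_1,a_2,a_3\}$. So every $\sigma$-solution costs at least $h$.

For part 2, grow three legs from a destination $z$. For $i=1,\dots,n-1$, extend leg $i \bmod 3$ by a new destination $v_i$, using an edge of cost $1+i/n$. Each set $\{z,v_1,\dots,v_i\}$ is a $t$-cluster for some $t$. Hence the sequence is formed by appending $v_1,v_2,\dots$ in turn at one of its two ends.

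Some two of $v_i,v_{i+1},v_{i+2}$ therefore form a link. They lie on different legs, so this link costs at least $2i/3$. The whole sequence thus costs $\Omega(n^2)$. With a single depot at $z$, we have $\mathrm{OPT}\le4n$. ∎

The last lemma supports the comment on [1] in Section I.A. For a set $Q$ of depots and destinations, let $\Lambda(Q)$ be the Lagrangian bound of [1]. By linear programming duality, it is the least cost of a convex combination of constrained forests on $Q$ with average degree at most 1 at each depot and at most 2 at each destination. A constrained forest spans $Q$, has one depot in each tree, and has at most $p$ edges at depots. Proposition II.3 of [1] asserts that $\Lambda(D\cup U)=\sum_i\Lambda(Q_i)$ for a certain partition with one depot in each part $Q_i$.

**Lemma VI.3:** On the real line, place depots at $0,3$ and destinations at $-2,1,2,5$, and let $p=2$. Then $\Lambda(D\cup U)\le7$, whereas $\Lambda(Q_1)+\Lambda(Q_2)\ge8$ for every such partition.

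*Proof:* The forest with edges $\{0,1\},\{1,2\},\{1,-2\},\{3,5\}$ costs 7, as does its mirror image under $x\mapsto3-x$. Their average satisfies the degree bounds, so $\Lambda(D\cup U)\le7$.

Consider a part with at least one destination, extending a distance $a$ to the left and $b$ to the right of its depot. In a feasible combination the depot has degree exactly 1. The numbers $\tau_v=2-\deg(v)$ at the destinations are therefore nonnegative and sum to 1.

A nonempty set $Z$ of destinations spans at most $|Z|-1$ edges of any tree, so on average at least $2-\tau(Z)$ edges leave it. Apply this to the destinations beyond each point of the line, as seen from the depot, and integrate. The cost is at least $2(a+b)-\max\{a,b\}=a+b+\min\{a,b\}$.

There are three cases.

- If $-2$ and $5$ lie in the same part, that part has bound at least 9.
- If each lies with its farther depot, the two bounds sum to at least 10.
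- Otherwise, suppose the parts extend inward from their depots by $r_1$ and $r_2$. Then $r_1,r_2\le2$, and covering the destinations $1$ and $2$ requires $r_1+r_2\ge2$. The bounds sum to at least $(2+2r_1)+(2+2r_2)\ge8$. ∎
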